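# Detecting nonlinear hidden neurons at fixed connectivity: an $N^{3/4}$ threshold in discrete time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many neurons of a random recurrent network must be recorded before an observer who knows every synaptic weight can tell that the unrecorded neurons are nonlinear. We consider $N$ neurons with independent Gaussian weights of any strength, a bounded odd Lipschitz transfer function, and nondegenerate Gaussian drive, observed for one trial of a fixed number of discrete time steps. We prove that replacing all unrecorded neurons by linear Gaussian units changes the joint law of $k=o(N^{3/4})$ recorded neurons by $o(1)$ in total variation. For $k\sim\alpha N^{3/4}$, the distance converges in probability to $\operatorname{erf}(\alpha^2\sqrt{\Lambda/8})$, where $\Lambda$ is an explicit squared norm of the single-site connected four-point function. For sigmoids such as $\tanh$, no linear Gaussian hidden network of any size reproduces the recording when $N^{3/4}\ll k\le N/2$.

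## I. Introduction

Random recurrent networks are a standard model of strongly coupled neural circuits [1]. We study their Euler discretization,

$$
x_i(t+1)=(1-h)x_i(t)+h\,y_i(t),\qquad y_i(t)=\sum_jJ_{ij}\phi(x_j(t))+\xi_i(t). \tag{1}
$$

Here $x_i$ is the preactivation of neuron $i$, $y_i$ is its total input, $\xi_i$ is an external drive, and the weights $J_{ij}$ have variance $\sigma^2/N$. At large $N$, dynamical mean-field theory describes each neuron as a single nonlinear unit with Gaussian input.

Recent work describes what a particular matrix $J$ adds to this picture, in the stationary continuous-time model. Shen and Hu [2] conjectured that the covariance matrix is that of a linear network with the same weights. Wakhloo [3] derived this diagrammatically, together with a Wick formula for all correlation and response functions of fixed order. Clark [4] gave a cavity derivation, and Ref. [5] treats a wider class of models. In Wakhloo's expansion only chain diagrams survive, and an interior neuron of a chain enters only through its mean-field covariance and response. At leading order, every neuron not named in a correlation function could therefore be linear.

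These results concern a fixed number of neurons. A large recording gives access to many correlation functions at once, and their small corrections can accumulate. We ask how large the recording must be before any statistic reveals that the hidden neurons are nonlinear. For typical sigmoids the answer is $N^{3/4}$ neurons, and we find the exact shape of the transition.

Several other lines of work are close to this question. Arnese and Hu [6] prove quantitative fixed-disorder bounds for a related Langevin model, with independent mean-field units as the comparison. Our comparison retains the dependence on $J$. Effective interactions due to hidden neurons were computed in Ref. [7], and hidden-state inference was studied by replicas in Ref. [8]. With only two time steps, our problem concerns a noisy random projection of independent variables. Gaussian approximation of such projections is studied in Refs. [9,10], the latter giving a relative entropy bound of order $k^2/N$. Ref. [11] studies learning the law of those variables from sublinearly many projections by the method of moments. Our contribution is the threshold and limit law for the recurrent network, where hidden units are coupled to each other and receive feedback from the recorded ones.

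The proof applies the cavity method [12] to the posterior of the hidden activity. We borrow the strategy of adding one observation at a time from Reeves and Pfister [13], and a correlation bound from the pinning arguments of Refs. [14,15]. Section II states the results and Sec. III fixes notation. Section IV sketches the proof, which is given in Sec. V and the appendices.

## II. Summary of results

Fix $T\ge2$, $h>0$ and $\sigma>0$, and run Eq. (1) for $1\le t\le T$ from $x_i(1)=0$. We assume throughout that:

- $\phi$ is odd, bounded and Lipschitz;
- the $J_{ij}$ with $i\ne j$ are independent $\mathcal N(0,\sigma^2/N)$, and $J_{ii}=0$;
- the $\xi_i\in\mathbb R^T$ are independent $\mathcal N(0,G)$ vectors, independent of $J$, with $G$ positive definite.

Recording $x_i$ is equivalent to recording $y_i\in\mathbb R^T$. The output of a neuron is $\phi_i=(\phi(x_i(t)))_{t\le T}=f(y_i)$. The map $f$ is odd, bounded, Lipschitz and strictly causal: its $t$th component depends only on earlier inputs.

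The single-site mean-field theory is

$$
y\sim\mathcal N(0,\Sigma),\quad \Sigma=G+\sigma^2C,\quad C=\mathbb E f(y)f(y)^\top,\quad R=\mathbb E[f(y)y^\top]\Sigma^{-1}. \tag{2}
$$

Causality determines $C$ one time step after another. The response $R$ is the mean Jacobian of $f$, so it is strictly lower triangular. A *linear unit* is a neuron whose output is instead

$$
\phi_i=Ry_i+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,\,C-R\Sigma R^\top), \tag{3}
$$

with independent noises $\zeta_i$. Their covariance is that of $f(y)-Ry$. This is the finite-time form of the equivalent unit of Refs. [2–4].

We record neurons $1,\dots,k$. Let $P_J$ be the law of $(y_1,\dots,y_k)$ at fixed $J$. Let $\tilde P_J$ be its law, at the same $J$, when the last $\ell\le N-k$ neurons are replaced by linear units.

Let $\kappa$ be the fourth cumulant tensor of the vector $s=(\Sigma^{-1}y,f(y))\in\mathbb R^{2T}$ under Eq. (2). Its entries are the connected four-point correlation and response functions of one neuron. Let $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$ be the unique solution of

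$$
\Gamma_2=\sigma^2(\Sigma^{-1}+R^\top\Gamma_2R),\qquad \Gamma_1=\sigma^2(C+R\Gamma_1R^\top+C\Gamma_2C), \tag{4}
$$

and define

$$
\Lambda=\frac1{24}\,\kappa\cdot\Gamma^{\otimes4}\kappa,\qquad \lambda_k=\Lambda\,\frac{\ell k^4}{N^4}. \tag{5}
$$

A dot denotes contraction of tensor indices.

**Theorem 1.** *If $k=O(N^{3/4})$, then in probability over $J$,*

$$
d_{\rm TV}(P_J,\tilde P_J)-\operatorname{erf}\sqrt{\lambda_k/8}\ \longrightarrow\ 0. \tag{6}
$$

*If also $\lambda_k\to\lambda$, the law of $\log(dP_J/d\tilde P_J)$ under $P_J$ converges weakly, in probability, to $\mathcal N(\lambda/2,\lambda)$. If instead $k/N^{3/4}\to\infty$, $\Lambda>0$ and $\liminf\ell/N>0$, then $d_{\rm TV}(P_J,\tilde P_J)\to1$ in probability.*

We have $\Lambda>0$ whenever $f(y)$ has a nonzero fourth cumulant, as it does for $\tanh$ and $\operatorname{erf}$ (Appendix B). For example, if $T=2$, $G=I$, and $\kappa_4$ is the fourth cumulant of $\phi(x(2))$, then $\Lambda=\kappa_4^2\sigma^8/[24(1+\sigma^2C_{22})^4]$.

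Below the threshold, Theorem 1 gives the whole law of the recording in closed form. Write $S$ and $H$ for the recorded and hidden sets, take $\ell=N-k$, and put $\mathcal R=(I-RJ_{HH})^{-1}$. Here $J$ acts on neuron indices, and $R,C,G$ act on time indices. Eliminating the linear units shows that $\tilde P_J$ is the law of

$$
\begin{aligned}
y_S&=(J_{SS}+J_{SH}\mathcal RRJ_{HS})\,\phi_S+\xi^{\rm eff},\\
\xi^{\rm eff}&\sim\mathcal N\big(0,\ G+J_{SH}\mathcal R(C-\sigma^2RCR^\top)\mathcal R^\top J_{SH}^\top\big).
\end{aligned}\tag{7}
$$

The map $y_S\mapsto\xi^{\rm eff}$ has unit Jacobian, so the log-density of Eq. (7) is quadratic in the variables $(y_a,\phi_a)$. An explicit model with only pairwise interactions is therefore asymptotically exact for $o(N^{3/4})$ neurons. How far pairwise models extend is a long-standing question for neural data [16,17].

Above the threshold, refitting the linear network does not help. Whenever the recorded neurons are attached to a linear hidden network with Gaussian noise, of any size and with any weights, $y_S(2)$ is conditionally Gaussian given $y_S(1)$. Let $\mathcal C$ be the set of all laws with this property.

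**Theorem 2.** *Suppose that $\phi(x(2))$ has a nonzero fourth cumulant, $k/N^{3/4}\to\infty$, and $\limsup k/N<1$. Then $\inf_{P^*\in\mathcal C}d_{\rm TV}(P_J,P^*)\to1$ in probability.*

## III. Setup

### A. Single-site quantities

Multiplying inputs and outputs by the inverse of the lower triangular Cholesky factor of $G$ preserves the stated properties of $f$, the class $\mathcal C$, and the value of $\Lambda$. We therefore take $G=I$. We write $\varphi$ and $\varphi_\Sigma$ for the densities of $\mathcal N(0,I)$ and $\mathcal N(0,\Sigma)$. The symbol $|\cdot|$ denotes the Euclidean norm of any array, and $\|\cdot\|$ the operator norm.

For either type of unit, let $\mu$ be the law of $z=(y,\phi)$ when $y\sim\mathcal N(0,\Sigma)$, and let $s=(\Sigma^{-1}y,\phi)$. Both types have the same matrices

$$
F=\mathbb E_\mu ss^\top=\begin{pmatrix}\Sigma^{-1}&R^\top\\R&C\end{pmatrix},\qquad M=\begin{pmatrix}0&R^\top\\R&C\end{pmatrix}.
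$$

For $m=(m_1,m_2)\in\mathbb R^{2T}$, put $w(m)=\exp(m\cdot s-\frac12m_1^\top\Sigma^{-1}m_1)$. Since $\mu$ is symmetric,

$$
\log\int w(m)\,d\mu=\tfrac12m^\top Mm+\tfrac1{24}\kappa_0\cdot m^{\otimes4}+O(|m|^6), \tag{8}
$$

where $\kappa_0=\kappa$ for a nonlinear unit and $\kappa_0=0$ for a linear one.

On $2T\times2T$ matrices, written in $T\times T$ blocks, define

$$
\mathcal SA=\sigma^2\operatorname{diag}(A_{22},A_{11}),\qquad \mathcal LA=\mathcal S(MAM).
$$

Then $\mathcal L\operatorname{diag}(A_1,A_2)=\sigma^2\operatorname{diag}(RA_1R^\top+CA_2C,\ R^\top A_2R)$. Since $R$ is nilpotent, so is $\mathcal L$. Thus $1-\mathcal L$ is invertible for every $\sigma$, and Eq. (4) reads $\Gamma=(1-\mathcal L)^{-1}\mathcal SF$. We also put $V=\sigma^2\operatorname{diag}(C,I)$.

### B. Posterior averages

From now on $k_*=O(N^{3/4})$ is the size of the recording, and $k$ is a running index. Let $\mathcal O_k=(J,y_1,\dots,y_k)$, and let $P,\tilde P$ denote laws that include the randomness of $J$. Recorded neurons are always nonlinear.

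In any one network, let $X$ be the array with rows $X_i=(\xi_i,\phi_i)\in\mathbb R^{2T}$. Brackets $\langle\cdot\rangle$ denote conditional expectation given $\mathcal O_k$. The replicas $X^1,X^2$ are conditionally independent copies of $X$. Define

$$
b=\langle X\rangle,\quad \dot X=X-b,\quad Q^{ll'}=\frac{X^{l\top}X^{l'}}N,\quad \dot Q^{12}=\frac{\dot X^{1\top}\dot X^2}N,\quad q=\mathcal S\frac{b^\top b}N .
$$

### C. Error conventions

Choose an integer $K>k_*$ of order $N^{3/4}$, and put $\epsilon=N^{-1/8}$. Then

$$
K\asymp\epsilon^{-6},\qquad \rho:=k/N=O(\epsilon^2),\qquad N^{-1/2}=\epsilon^4 .
$$

Fix a sufficiently small $\delta>0$. Constants $c$ do not depend on $N,k,\ell$ or $\delta$.

- $A\lesssim B$ means $|A|\le N^{c\delta}B$ for large $N$.
- $A\prec B$ means $\|A\|_{L^p}\lesssim B$ for every $p$, with $c$ independent of $p$. In that case $A\lesssim B$ outside an event whose probability is *tiny*, meaning smaller than every power of $N$.
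- $A_k=\bar O(\epsilon^r)$ means $\sum_{k<K}|A_k|\lesssim K\epsilon^r$, where the sum runs over the $k$ for which $A_k$ is defined.

In particular, errors $\bar O(\epsilon^r)$ with $r>6$ sum to $o(1)$.

## IV. Sketch of the proof

Power counting suggests the exponent. A chain joining two recorded neurons has size $N^{-1/2}$, and there are about $k^2$ pairs. The chains thus have total squared size $k^2/N$, which diverges once $k\gg\sqrt N$. The linear units reproduce them. The first new structure consists of four chains meeting at a hidden neuron. It has size $N^{-3/2}$ [4,5], and there are about $k^4$ quadruples, giving $k^4/N^3$.

We do not try to control this series. Instead we reveal the recorded neurons one at a time and compare the predictions that the two networks make for the next one. Each prediction is governed by the posterior mean $b$ of the rest of the network.

The recording biases a hidden neuron through a Gaussian field $m$ of size $\sqrt{k/N}$. The two types of unit respond identically to this field, except for a term $\frac16\kappa\cdot m^{\otimes3}$. The mean squared difference between the two posterior means is therefore of order $(k/N)^3$. Recurrence amplifies it only by the finite operator $(1-\mathcal L)^{-1}$. Summing over the revealed neurons gives Eq. (5).

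This calculation needs posterior correlations between distinct neurons to be of size about $N^{-1/2}$. We obtain that bound on average over $k$, which is all that the sum requires.

## V. Proof

### A. Overlap estimates

Consider a network of $N$ or $N-1$ neurons with any mixture of the two types. Let $\mathcal G$ be the event that $\|J\|\le3\sigma$, that $|y_a|\le N^\delta$ for all $a\le k$, and that $|\mathcal SQ^{11}-V|\le N^\delta\epsilon^4$.

**Lemma 1.** *The following hold for $k\le K$, uniformly over the mixture.*

*(a) The variables $z_i$, $X_i$ and $\sqrt N(\mathcal SQ^{11}-V)$ are bounded in every $L^p$. In particular $\mathcal G^c$ has tiny probability.*

*(b) If $U$ is an array of unit norm, conditionally independent of $X$ given $\mathcal O_k$, then*

$$
\mathbb P\big(\mathcal G,\ |U\cdot X|>N^{2\delta}\sqrt K\big)\le e^{-K}. \tag{9}
$$

*Moreover $b\prec\sqrt K$, $Q^{12}\prec\epsilon$ and $Q^{12}-\dot Q^{12}\prec\epsilon^2$.*

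*(c) $\mathbb E\langle|\dot Q^{12}|^2\rangle=\bar O(\epsilon^8)$ and $\mathbb E\langle|Q^{12}|^4\rangle=\bar O(\epsilon^8)$.*

*Proof.* Parts (a) and (b) are proved in Appendix A. For (c), note first that $\langle|\dot Q^{12}|^2\rangle\le cN^{-2}|\operatorname{Cov}_kX|^2$, where $\operatorname{Cov}_k$ is the covariance given $\mathcal O_k$.

Let $\mathbf z$ collect the $z_i$ of the $n$ nonlinear neurons, and let $g$ be the standard Gaussian vector that generates the noises of the linear units. The array $X$ is linear in $(\mathbf z,g)$, with bounded operator norm when $\|J\|\le3\sigma$. Given $(J,\mathbf z)$, the density of $g$ is proportional to

$$
\exp\Big(-\tfrac12|g|^2-\tfrac12\sum_{i\ \rm nonlinear}|\xi_i(\mathbf z,g)|^2\Big).
$$

This is a Gaussian with covariance at most $I$, whose mean is a bounded linear function of $\mathbf z$. By the law of total covariance, $|\operatorname{Cov}_kX|^2\le c(N+|\operatorname{Cov}_k\mathbf z|^2)$ when $\|J\|\le3\sigma$. The complementary event contributes a tiny amount.

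If $k=n$, then $\operatorname{Cov}_k\mathbf z=0$. Otherwise, exchangeability of the unrecorded nonlinear neurons gives

$$
\mathbb E|\operatorname{Cov}_k\mathbf z|^2=(n-k)\,\mathbb E|\operatorname{Cov}_k(\mathbf z,z_{k+1})|^2 .
$$

Since $z_{k+1}$ is $\mathcal O_{k+1}$-measurable, we may replace $\mathbf z$ on the right by $\langle\mathbf z\rangle_{k+1}$. By Cauchy–Schwarz and (a), up to a tiny term,

$$
\mathbb E|\operatorname{Cov}_k\mathbf z|^2\lesssim N\,\mathbb E|\langle\mathbf z\rangle_{k+1}-\langle\mathbf z\rangle_k|^2 .
$$

These martingale increments are orthogonal. Also $|\langle\mathbf z\rangle_k|\le c(1+\|J\|)|b|\prec\sqrt K$. Hence their mean squares sum to $\lesssim K$, and $\sum_k\mathbb E\langle|\dot Q^{12}|^2\rangle\lesssim K/N$. This is the first claim. The second follows from it and (b). ∎

### B. Adding one neuron

Label one neuron of an $N$-neuron network by $0$, and use primes for the network with this neuron deleted. Put $u_j=J_{0j}$, $v_j=J_{j0}$ and $z=(y,\phi)=z_0$. Define the cavity field

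$$
\eta(X')=\Big(\sum_ju_j\phi_j,\ \sum_jv_j\xi'_j\Big),\qquad m=\eta(b'),
$$

where $\xi_j'=y_j-\sum_{i\ne0}J_{ji}\phi_i=\xi_j+v_j\phi$.

By causality, the change of variables from drives to total inputs has unit Jacobian. Given $J$ and the $\zeta_i$, the inputs therefore have density $\prod_i\varphi(y_i-\sum_jJ_{ij}\phi_j)$. It follows that the full network has density

$$
\Omega=\frac{\varphi(y-\eta_1)}{\varphi_\Sigma(y)}\exp\big(\eta_2\cdot\phi-\tfrac12|v|^2|\phi|^2\big) \tag{10}
$$

with respect to the product of the law of the primed network, the law of $(u,v)$, and $\mu(dz)$. Write $\mathbb E^\circ$ for expectation under this product. Under it, the fields of given replicas are Gaussian with covariances $\mathcal SQ^{ll'}$, and $m$ is $\mathcal N(0,q')$ given the primed observation $\mathcal O'$.

We use colons for Wick products with respect to $(u,v)$. A *remainder* is a quantity $r=r_1+r_2$ with $\mathbb E^\circ(|r_1|^2+|r_2|)=\bar O(\epsilon^8)$.

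**Lemma 2.** *With a different remainder in each line,*

$$
\begin{aligned}
\langle\Omega\rangle'&=\sum_{n=0}^3\frac1{n!}\nabla^nw(0)\cdot{:}m^{\otimes n}{:}+r,\\
\langle X_0\Omega\rangle'&=\sum_{n=0}^3\frac1{n!}\nabla^{n+1}w(0)\cdot{:}m^{\otimes n}{:}+r,\\
\mathbf 1_{|b'|\le\sqrt N}\,N^{-1/2}\langle\dot X'\Omega\rangle'&=r .
\end{aligned}\tag{11}
$$

*Proof.* We drop the primes and proceed in three steps.

*Truncation.* Restrict to $\mathcal G$, to $|z|\le N^\delta$, and to $||v|^2-\sigma^2|\le N^\delta\epsilon^4$. By Eq. (10), the $L^1$ norm of each discarded part is bounded by an expectation in the full network. It is tiny by Lemma 1(a), since deleting neuron $0$ and adding $v_j\phi$ to $\xi_j$ changes $Q^{11}$ by $O(N^{-1/2})$ in every $L^p$. The sums in Eq. (11) are $\prec1$, so restricting them also costs a tiny amount.

Let $\omega(\eta)$ be Eq. (10) with $|v|^2$ replaced by $\sigma^2$. The ratio $\Omega/\omega$ is now $1+O(N^{3\delta}\epsilon^4)$ and does not depend on the replica. It thus suffices to prove Eq. (11) in $L^2$ with $\mathbf 1_{\mathcal G}\,\omega(\eta)$ in place of $\Omega$, uniformly in $|z|\le N^\delta$ and with $v$ unrestricted.

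Direct calculation gives

$$
X_0\,\omega=\nabla\omega,\qquad \mathbb E\,\omega\big(m+\mathcal N(0,V)\big)=w(m).
$$

More generally, take one or two centered, jointly Gaussian fields $\eta^l$ whose first components are independent of their second components. Suppose their covariance is within $\vartheta$ of $V$ or $V\oplus V$. The average of $\prod_l\varphi_\Sigma(y)\,\omega(m^l+\eta^l)$ is a Gaussian density in $(y-m_1^l)_l$, with covariance at least $I$, times the exponential of a quadratic function of $\phi$. Differentiating at $m^l=0$ gives, for derivatives of fixed order,

$$
\Big|\mathbb E\bigotimes_l\nabla^{n_l}\omega(\eta^l)\Big|\le c(1+|z|)^c\,e^{c\vartheta|z|^2}. \tag{12}
$$

We now expand in Wiener chaoses of $(u,v)$, using three standard facts [18]. The $n$th component of $\omega(\eta)$ is $\mathbb E[\nabla^n\omega(\eta)]\cdot{:}\eta^{\otimes n}{:}/n!$. Multiplying the cross-covariance of two fields by $t$ multiplies the inner product of their $n$th components by $t^n$. Finally, differentiating a Gaussian average in its covariance inserts half the Hessian.

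*Orders four and higher.* For two replicas in $\mathcal G$, let $\Psi(t)=\mathbb E\,\omega(\eta^1)\omega(\eta^2)$, computed with cross-covariance $t\mathcal SQ^{12}$. The components of $\langle\mathbf 1_{\mathcal G}\omega\rangle$ of order at least four have total squared norm

$$
\Big\langle\mathbf 1_{\mathcal G}(X^1)\mathbf 1_{\mathcal G}(X^2)\Big[\Psi(1)-\sum_{n\le3}\frac{\Psi^{(n)}(0)}{n!}\Big]\Big\rangle .
$$

By Taylor's theorem and Eq. (12), the square bracket is $\lesssim|Q^{12}|^4\exp(cN^{2\delta}|Q^{12}|)$. The exponent is always $O(N^{2\delta})$ here. By Eq. (9), it is at most one outside an event of probability $O(e^{-K})$. Lemma 1(c) therefore bounds the expectation by $\bar O(\epsilon^8)$.

The same argument applies to $\nabla\omega$. For the third line of Eq. (11) it applies with an extra factor $\dot X^1\cdot\dot X^2/N$, which is bounded on the retained event.

*Orders at most three.* On $\mathcal G$, Eq. (12) and interpolation of the covariance give $\mathbb E\nabla^n\omega(\eta)-\nabla^nw(0)\lesssim\epsilon^4$. We make this replacement and then remove $\mathbf 1_{\mathcal G}$, at a squared cost $\lesssim\epsilon^8$.

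The Wick power ${:}\eta(X)^{\otimes n}{:}$ is the image of $X^{\otimes n}$ under a linear map into $L^2(u,v)$ of norm at most $cN^{-n/2}$. Substitute $X=b+\dot X$ and average. The terms containing only $b$ give the sums in Eq. (11), and terms with exactly one $\dot X$ vanish. Every other term contains a central moment of order $2\le j\le4$, for which

$$
\mathbb E\,N^{-j}|\langle\dot X^{\otimes j}\rangle|^2=\mathbb E\langle(\operatorname{tr}\dot Q^{12})^j\rangle=\bar O(\epsilon^8).
$$

The remaining factors are powers of $|b|/\sqrt N\prec1$. This covers all three lines. ∎

### C. Cavity equations

Let $P$ be the law of the observation in either network. Let $P^\circ$ be its law under the product measure above, and let $Z=dP/dP^\circ$.

We write $\Pi_j$ for a fixed polynomial in $(m,q',z)$ whose monomials have degree at least $j$. In this count $m$ has degree one, $q'$ has degree two, and $z$ has degree zero. Given an event $\mathcal E$, we write $\mathsf e$ for any quantity with $\mathbb E^\circ|\mathsf e|^2\mathbf 1_{\mathcal E}=\bar O(\epsilon^8)$.

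**Lemma 3.** *There is an event $\mathcal E$, determined by the observation, with $P(\mathcal E^c)+P^\circ(\mathcal E^c)=\bar O(\epsilon^7)$, on which*

$$
m\lesssim\epsilon,\qquad q'\lesssim\epsilon^2,\qquad |Z-1|\le\epsilon^{1/2},\qquad N^{-1/2}(b-b')=\mathsf e. \tag{13}
$$

*Here $b'$ is padded with a zero row. If neuron $0$ is hidden, then on $\mathcal E$*

$$
Z=1+\tfrac12{:}m^\top Mm{:}+\mathsf e,\qquad b_0=Mm-Mq'Mm+\tfrac16\kappa_0\cdot{:}m^{\otimes3}{:}+\mathsf e. \tag{14}
$$

*If it is recorded, then on $\mathcal E$ we have $z\lesssim1$ and*

$$
Z=1+m\cdot s+\Pi_2+\mathsf e,\qquad b_0=s+\Pi_1+\mathsf e. \tag{15}
$$

*The polynomials in Eq. (15) are the same for both networks.*

*Proof.* If neuron $0$ is recorded, Bayes' rule gives $Z=\langle\Omega\rangle'$ and $\langle\,\cdot\,\rangle=\langle\,\cdot\,\Omega\rangle'/Z$. If it is hidden, numerator and denominator are also integrated against $\mu(dz)$. This integration takes remainders to remainders.

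Let $\mathcal E$ be the event that $|v|\le2\sigma$, that the stated bounds on $m,q',z$ hold, and that both parts of each remainder are at most $\epsilon^{1/2}/4$. Markov's inequality gives $P^\circ(\mathcal E^c)=\bar O(\epsilon^7)$. On $\mathcal E$, every remainder is of type $\mathsf e$.

Write $Z=1+\Pi_1+r_1+r_2$. If $Z>2$, one of the last three terms exceeds $Z/6$, and so $Z\le c(|\Pi_1|^8+|r_1|^2+|r_2|)$. Hence

$$
P(\mathcal E^c)\le2P^\circ(\mathcal E^c)+\mathbb E^\circ Z\mathbf 1_{Z>2}=\bar O(\epsilon^7).
$$

Equation (15) follows from Eq. (11) by expanding $1/Z$, since terms of degree at least four are of type $\mathsf e$. For a hidden neuron, Eqs. (8) and (11) give the stated $Z$ and

$$
Zb_0=Mm+\tfrac12{:}(m^\top Mm)Mm{:}+\tfrac16\kappa_0\cdot{:}m^{\otimes3}{:}+\mathsf e.
$$

Dividing by $Z$ and using $m\,{:}m^\top Mm{:}={:}(m^\top Mm)m{:}+2q'Mm$ proves Eq. (14).

Finally, $|b-b'|\le|\langle X'\rangle-b'|+(1+|v|)|b_0|$. The last claim of Eq. (13) thus follows from the third line of Eq. (11). ∎

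### D. Comparing the two posteriors

We now evaluate both posteriors on the same observation. A tilde marks quantities of the linearized network. Put

$$
D=\mathcal S\,\frac{(b-\tilde b)^\top(b-\tilde b)}N,\qquad \hat m=m-\tilde m .
$$

We integrate against the common part $\nu=\min(P,\tilde P)$ of the two laws of $\mathcal O_k$, so that estimates for either network apply. The measure $\nu^\circ=\min(P^\circ,\tilde P^\circ)$ is the product of $\nu'$ with the law of the new variables. Under it, given $\mathcal O'$, the fields $m$ and $\hat m$ are centered and jointly Gaussian, with covariances $q'$ and $D'$.

From now on, $\mathcal E$ is the intersection of the two events from Lemma 3 with $\{|\hat m|\le N^\delta|D'|^{1/2}\}$. Then

$$
\nu(\mathcal E^c)+\nu^\circ(\mathcal E^c)=\bar O(\epsilon^7),\qquad \Big|\frac{d\nu}{d\nu^\circ}-1\Big|\le\epsilon^{1/2}\ \text{ on }\mathcal E. \tag{16}
$$

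On $\mathcal E$, Cauchy–Schwarz gives $q'-\tilde q'\lesssim\epsilon|D'|^{1/2}$, and therefore

$$
\Pi_j-\tilde\Pi_j\lesssim\epsilon^{j-1}|D'|^{1/2}. \tag{17}
$$

For a covariance $A$, let $\Theta(A)$ be the matrix obtained by contracting two copies of $\kappa$ through $A^{\otimes3}$.

**Lemma 4.** *With errors measured in $L^1(\nu)$,*

$$
q=\rho\Gamma+\bar O(\epsilon^{9/4}),\qquad D=\frac{\ell\rho^3}{6N}(1-\mathcal L)^{-1}\mathcal S\Theta(\Gamma)+\bar O(\epsilon^{25/4}). \tag{18}
$$

*The same holds for $q'$ and $D'$ in $L^1(\nu')$.*

*Proof.* We treat the two cases

$$
(a,Y,j)=(b,\ q,\ 2)\qquad\text{and}\qquad(a,Y,j)=(b-\tilde b,\ D,\ 6)
$$

in that order. In both, $Y=N^{-1}\sum_i\mathcal S(a_ia_i^\top)$. Call a quantity *negligible* if its $L^1$ norm is $\lesssim\epsilon^{1/2}\int|Y|\,d\nu+\bar O(\epsilon^{j+1/4})$.

*Stability.* By Eq. (13), on $\mathcal E$,

$$
|Y-Y'|\le c\big(|\mathsf e||Y'|^{1/2}+|\mathsf e|^2\big)\le\epsilon^{3/4}|Y'|+c\epsilon^{-3/4}|\mathsf e|^2 .
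$$

Together with Eq. (16), this shows that $\epsilon^{1/2}|Y'|$ and $\epsilon^{-1/4}|Y-Y'|\mathbf 1_{\mathcal E}$ are negligible. Any integrand that is $\prec1$ contributes only $\bar O(\epsilon^7)$ on $\mathcal E^c$.

*Contribution of one neuron.* There are three classes $\tau$ of neurons: recorded, hidden and nonlinear in both networks, and linearized. Let $\rho_\tau$ be their fractions. We claim that for a neuron $0$ of class $\tau$ there is an $H_\tau\prec1$ such that, up to negligible terms,

$$
\rho_\tau\mathcal S(a_0a_0^\top)=H_\tau\ \text{ on }\mathcal E,\qquad \mathbb E^\circ[H_\tau\mid\mathcal O']=\rho_\tau\mathcal LY'+B_\tau. \tag{19}
$$

Here $B_\tau=O(\epsilon^j)$ is deterministic, and $H_\tau\lesssim|Y'|+\epsilon^j$ on $\mathcal E$. For the recorded class, $\rho_\tau\mathcal LY'$ is itself negligible.

In the first case, Eq. (14) allows $H_\tau=\rho_\tau\mathcal S(Mmm^\top M)$ and $B_\tau=0$ for hidden neurons. Equation (15) allows $H_\tau=\rho\,\mathcal S(ss^\top)$ and $B_\tau=\rho\,\mathcal SF$ for recorded neurons.

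In the second case, Eqs. (15) and (17) give $\rho|a_0|^2\lesssim\epsilon^2(|D'|+|\mathsf e|^2)$ for a recorded neuron, so we take $H_\tau=B_\tau=0$. For a hidden neuron, let $\iota=1$ if it is linearized and $\iota=0$ otherwise. Equations (14) and (17) give

$$
|a_0-g|\lesssim\epsilon^2|D'|^{1/2}+|\mathsf e|,\qquad g=M\hat m+\tfrac\iota6\,\kappa\cdot{:}m^{\otimes3}{:}\,.
$$

Take $H_\tau=\rho_\tau\mathcal S(gg^\top)$. The error is negligible because $|g|^2\lesssim|D'|+\epsilon^6$ and $|g||\mathsf e|\le\epsilon^{1/2}|g|^2+\epsilon^{-1/2}|\mathsf e|^2$. The two terms of $g$ lie in orthogonal chaoses, so

$$
\mathbb E^\circ[gg^\top\mid\mathcal O']=MD'M+\tfrac\iota6\,\Theta(q').
$$

By the first case of the lemma and $q'\prec\epsilon^2$, we have $\Theta(q')=\rho^3\Theta(\Gamma)+\bar O(\epsilon^{25/4})$ in $L^1(\nu')$. This proves Eq. (19), with $\sum_\tau B_\tau=\ell\rho^3\mathcal S\Theta(\Gamma)/(6N)$.

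*Closing the equation.* Put

$$
B=\sum_\tau B_\tau,\qquad A=(1-\mathcal L)Y-B,\qquad \theta=\frac{A}{(|A|^2+\epsilon^{2j+1/2})^{1/2}},
$$

and define $A',\theta'$ by replacing $Y$ with $Y'$. We have $|A|\le\theta\cdot A+\epsilon^{j+1/4}$ and

$$
|\theta-\theta'|\le\frac{2|A-A'|}{(|A'|^2+\epsilon^{2j+1/2})^{1/2}}.
$$

Since $1-\mathcal L$ is invertible, $|Y'|\le c(|A'|+\epsilon^j)$. Hence

$$
(|Y'|+\epsilon^j)\,|\theta-\theta'|\le c\epsilon^{-1/4}|Y-Y'|,
$$

which is negligible on $\mathcal E$.

The measure $\nu$ is invariant under permutations within each class. Writing $\simeq$ for equality up to negligible terms, Eqs. (16) and (19) give

$$
\begin{aligned}
\int\theta\cdot Y\,d\nu&=\sum_\tau\rho_\tau\int\theta\cdot\mathcal S(a_0a_0^\top)\,d\nu\simeq\sum_\tau\int\theta'\cdot H_\tau\,d\nu^\circ\\
&\simeq\sum_\tau\int\theta'\cdot(\rho_\tau\mathcal LY'+B_\tau)\,d\nu^\circ\simeq\int\theta\cdot(\mathcal LY+B)\,d\nu .
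\end{aligned}
$$

Thus $A$ is negligible. Because $|Y|\le c(|A|+\epsilon^j)$, the term $\epsilon^{1/2}\int|Y|\,d\nu$ can be absorbed, leaving $\int|A|\,d\nu=\bar O(\epsilon^{j+1/4})$. Applying $(1-\mathcal L)^{-1}$ proves Eq. (18). Stability and Eq. (16) give the primed version. ∎

The maps $\mathcal S$ and $A\mapsto MAM$ are self-adjoint for the trace inner product. So is $(1-\mathcal L)^{-1}\mathcal S=\sum_n\mathcal L^n\mathcal S$. Consequently

$$
\operatorname{tr}\big[F(1-\mathcal L)^{-1}\mathcal S\Theta(\Gamma)\big]=\operatorname{tr}[\Gamma\,\Theta(\Gamma)]=24\Lambda .
$$

Lemma 4 now gives, in $L^1(\nu')$,

$$
\operatorname{tr}(FD')=\lambda_{k+1}-\lambda_k+\bar O(\epsilon^{25/4}). \tag{20}
$$

### E. Summing over the recorded neurons

Let $\bar P=(P+\tilde P)/2$, and let $\pi_k=dP/d(P+\tilde P)$ on $\mathcal O_k$. This is the posterior probability that the hidden neurons are all nonlinear. It is a $\bar P$-martingale with $\pi_0=1/2$.

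For a smooth function $\psi$ on $[0,1]$, define

$$
\psi_\lambda(\pi)=\mathbb E\Big[(\pi L+1-\pi)\,\psi\Big(\frac{\pi L}{\pi L+1-\pi}\Big)\Big],\qquad \log L\sim\mathcal N(-\lambda/2,\lambda).
$$

Itô's formula gives $\partial_\lambda\psi_\lambda=\frac12\pi^2(1-\pi)^2\psi_\lambda''$. All moments of $L$ and $1/L$ are finite, so all derivatives of $\psi_\lambda$ are bounded for bounded $\lambda$. We will show that

$$
\gamma(J)=\bar{\mathbb E}[\psi(\pi_{k_*})\mid J]-\psi_{\lambda_{k_*}}(1/2)
$$

tends to zero in $L^2$.

*Dependence of $\gamma$ on one neuron.* Delete one of the $k_*$ recorded neurons. Define $\gamma'$ in the same way from the primed networks, subtracting the same constant. The function $(p,\tilde p)\mapsto(p+\tilde p)\psi(p/(p+\tilde p))$ is Lipschitz. Hence $\mathbb E|\gamma-\gamma'|$ is at most a constant times the sum of $\mathbb E^\circ|Z-1|$ over the two networks. Now

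$$
\mathbb E^\circ|Z-1|=2\mathbb E^\circ(1-Z)_+\le2\epsilon^{1/2}+2P^\circ(\mathcal E^c),
$$

and every term of an $\bar O(\epsilon^7)$ sequence is $\lesssim\epsilon$. Therefore

$$
\mathbb E|\gamma-\gamma'|\lesssim\epsilon^{1/2}. \tag{21}
$$

*One step.* For $k<k_*$, take neuron $k+1$ as neuron $0$. It is hidden at step $k$ and recorded at step $k+1$, with the same primed network. Its conditional density given $\mathcal O_k$, relative to $\mu$, is $W=Z_{\rm rec}/Z_{\rm hid}$. Thus

$$
\pi_{k+1}-\pi_k=\pi_k(1-\pi_k)\,\frac{W-\tilde W}{\pi_kW+(1-\pi_k)\tilde W}. \tag{22}
$$

Let $\mathcal E_*$ be the intersection of the events $\mathcal E$ for the hidden and recorded cases. On $\mathcal E_*$, both $W$ and $\tilde W$ are $1+O(\epsilon^{1/2})$, and Eqs. (14), (15) and (17) give

$$
|W-\tilde W-\hat m\cdot s|\lesssim\epsilon|D'|^{1/2}+|\mathsf e|. \tag{23}
$$

To handle the complement, let $\nu$ refer to step $k$. Equation (22) implies $|\pi_{k+1}-\pi_k|\,d\bar P\le|W-\tilde W|\,d\nu\,d\mu$. Also $|W-\tilde W|\le2+W\mathbf 1_{W>2}+\tilde W\mathbf 1_{\tilde W>2}$. By Lemma 3 and Eq. (16),

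$$
\bar{\mathbb E}\big[|\pi_{k+1}-\pi_k|\mathbf 1_{\mathcal E_*^c}\big]\le2(\nu\otimes\mu)(\mathcal E_*^c)+P(W>2)+\tilde P(\tilde W>2)=\bar O(\epsilon^7).
$$

Let $\chi$ be a test function, possibly depending on $k$, with three uniformly bounded derivatives. Put $\beta(\pi)=\frac12\pi(1-\pi)\max(\pi,1-\pi)\chi''(\pi)$. This function is Lipschitz, and

$$
\beta(\pi_k)\,d\nu=\pi_k^2(1-\pi_k)^2\chi''(\pi_k)\,d\bar P .
$$

Expand $\chi(\pi_{k+1})$ around $\pi_k$ and multiply by $\gamma$. The linear term has mean zero, because $\gamma$ is $\mathcal O_k$-measurable. On $\mathcal E_*$, the cubic term is $O(\epsilon^{1/2})(\pi_{k+1}-\pi_k)^2$. Equations (22) and (23) and Lemma 4 give

$$
\bar{\mathbb E}\big[\gamma\,(\chi(\pi_{k+1})-\chi(\pi_k))\big]=\frac12\int_{\mathcal E_*}\gamma\,\beta(\pi_k)\,(\hat m\cdot s)^2\,d\nu\,d\mu+\bar O(\epsilon^{25/4}).
$$

On $\mathcal E_*$ we have $(\hat m\cdot s)^2\lesssim|D'|$ and $\pi_k-\pi'=O(\epsilon^{1/2})$. By Lemma 4, $|D'|$ is at most $c\epsilon^6$ plus a term of $L^1$ size $\bar O(\epsilon^{25/4})$. Using Eqs. (16) and (21), we may therefore replace $\gamma,\pi_k,\nu$ by $\gamma',\pi',\nu^\circ$ and drop the restriction to $\mathcal E_*$, within the stated error.

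Averaging over $(u,v,z)$ then turns $(\hat m\cdot s)^2$ into $\operatorname{tr}(FD')$. We insert Eq. (20) and undo the replacements to obtain

$$
\bar{\mathbb E}\big[\gamma\,(\chi(\pi_{k+1})-\chi(\pi_k))\big]=\frac{\lambda_{k+1}-\lambda_k}2\,\bar{\mathbb E}\big[\gamma\,\pi_k^2(1-\pi_k)^2\chi''(\pi_k)\big]+\bar O(\epsilon^{25/4}). \tag{24}
$$

*The sum.* Apply Eq. (24) with $\chi=\psi_{\lambda_{k_*}-\lambda_{k+1}}$. By the equation for $\psi_\lambda$ and $\lambda_{k+1}-\lambda_k=O(\epsilon^6)$, the sequence $\bar{\mathbb E}[\gamma\,\psi_{\lambda_{k_*}-\lambda_k}(\pi_k)]$ has increments $\bar O(\epsilon^{25/4})$. Its total change from $k=0$ to $k=k_*$ is $\mathbb E\gamma^2$. Hence, for small enough $\delta$,

$$
\mathbb E\gamma^2\le N^{c\delta}K\epsilon^{25/4}=O(N^{c\delta-1/32})\longrightarrow0 .
$$

Uniform approximation extends the conclusion to all continuous $\psi$.

For $\psi(\pi)=|2\pi-1|$, the first term of $\gamma$ is $d_{\rm TV}(P_J,\tilde P_J)$. The second is $\frac12\mathbb E|L-1|=\operatorname{erf}\sqrt{\lambda_{k_*}/8}$. This proves Eq. (6).

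Test functions of the form $2\pi\chi(\pi)$ show that under $P_J$ the likelihood ratio converges to the law of $L$ reweighted by $L$. Its logarithm is $\mathcal N(\lambda/2,\lambda)$, which is the second claim.

For the last claim, keep only $\lceil\alpha N^{3/4}\rceil$ of the recorded neurons. This cannot increase the distance. Apply Eq. (6) with the same $\ell$, and let $\alpha\to\infty$. This proves Theorem 1. ∎

Theorem 2 is deduced in Appendix B.

## VI. Conclusion

For a Gaussian random network with an odd transfer function, driven by noise over a fixed number of time steps, the linear description of hidden neurons extends from correlation functions of fixed order to the entire law of $o(N^{3/4})$ recorded neurons. For sigmoids such as $\tanh$ this range is sharp. The transition is governed by the single-site four-point function, which does not appear at the interior vertices of the leading diagrams of Ref. [3].

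Our constants depend on $T$, $h$ and $G$. We have not treated continuous time, the stationary state, or vanishing drive. For a transfer function that is not odd, three chains can meet at a hidden neuron, and the power counting of Sec. IV suggests a threshold of $N^{2/3}$. We leave this as a conjecture.

## Appendix A: Proof of Lemma 1(a) and (b)

**Part (a).** Condition on the $\zeta_i$ and integrate the density $\prod_i\varphi(y_i-\sum_jJ_{ij}\phi_j)$ over $J$, as in Ref. [19]. The result is

$$
\prod_i\varphi_{\Sigma_i}(y_i),\qquad \Sigma_i=I+\frac{\sigma^2}N\sum_{j\ne i}\phi_j\phi_j^\top .
$$

Let $L_i$ and $L_*$ be the lower triangular Cholesky factors of $\Sigma_i$ and $\Sigma$. The first $t$ rows of $L_i$ depend only on inputs before time $t$. The change of variables $g_i=L_i^{-1}y_i$ is therefore triangular in time, with Jacobian $\prod_i\det L_i^{-1}$. Hence the $g_i$ are independent standard Gaussians, independent of the $\zeta_i$.

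Let $\bar y_i=L_*g_i$, with corresponding outputs $\bar\phi_i$. These outputs are independent and have covariance $C$ for both types of unit. We show by induction on $t$ that $\phi_i-\bar\phi_i=O(N^{-1/2})$ in every $L^p$ up to time $t$.

Both outputs vanish at $t=1$. If the claim holds up to time $t$, moment bounds for independent sums give $\Sigma_i-\Sigma=O(N^{-1/2})$ on the leading $t\times t$ block. The Cholesky map is smooth near $\Sigma$ and grows sublinearly, so $|L_i-L_*|\le c|\Sigma_i-\Sigma|$ on this block. Thus $y_i-\bar y_i=O(N^{-1/2})$ up to time $t$. The Lipschitz property and strict causality advance the claim to $t+1$.

This gives the moment bounds and the output block of $Q^{11}$. The drive block is an average of independent terms. Finally, $\mathbb P(\|J\|>3\sigma)$ is exponentially small in $N$.

**Part (b).** Fix $J$ with $\|J\|\le3\sigma$. Let $g$ be the standard Gaussian vector that generates all noises of the unrecorded neurons. Running the dynamics with the recorded inputs $y_S$ prescribed expresses $X$ as an odd, $c$-Lipschitz function $X(y_S,g)$.

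Relative to Lebesgue measure for $y_S$ and Gaussian measure for $g$, the joint density is $\prod_{a\le k}\varphi(\xi_a)\le1$. If all $|y_a|\le N^\delta$, then $|X(y_S,g)-X(0,g)|\le cN^\delta\sqrt K$. For fixed $U$, the function $U\cdot X(0,g)$ is odd and $c$-Lipschitz. Gaussian concentration, integrated over the conditional law of $U$ and over $y_S$, bounds the probability in Eq. (9) by

$$
2(2N^\delta)^{KT}\exp(-N^{4\delta}K/c)\le e^{-K}.
$$

Together with (a), this gives $U\cdot X\prec\sqrt K$.

Taking $U=b/|b|$ gives $|b|=\langle U\cdot X\rangle\prec\sqrt K$. Next let $U$ have a single nonzero column, proportional to a column of $X^2$ or of $b$. This gives $Q^{12}\prec\epsilon$ and $b^\top X\prec K$. The last claim follows from

$$
N(Q^{12}-\dot Q^{12})=b^\top X^2+X^{1\top}b-b^\top b .\qquad ∎
$$

## Appendix B: Positivity of $\Lambda$ and proof of Theorem 2

**Positivity.** Equation (4) gives $\Gamma\succeq\operatorname{diag}(0,\sigma^2\Sigma^{-1})$. Thus $\Lambda>0$ if $f(y)$ has a nonzero fourth cumulant.

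Suppose that $\phi$ is increasing and that $\phi(x)/x$ is strictly decreasing for $x>0$, as for $\tanh$ and $\operatorname{erf}$. Let $x$ be the centered Gaussian $x(2)$, and rescale $\phi$ so that $\mathbb E\phi(x)^2=\mathbb Ex^2$. Then $\phi^2-x^2$ changes from positive to negative at a single value $|x|=x_0$. Therefore

$$
\mathbb E(\phi^4-x^4)=\mathbb E\big[(\phi^2-x^2)(\phi^2+x^2-2x_0^2)\big]<0,
$$

and the fourth cumulant of $\phi(x)$ is negative.

**Proof of Theorem 2.** It suffices to keep the first two time steps. Take $T=2$ and $\ell=N-k$, and let $Y=y_S(2)-J_{SS}\phi_S(2)$.

In both networks $y_S(1)=\xi_S(1)$, and $Y$ is independent of it. The two laws $\mathsf P,\tilde{\mathsf P}$ of $Y$ are centered and have the same covariance $I+C_{22}J_{SH}J_{SH}^\top$. The law $\tilde{\mathsf P}$ is Gaussian. By Theorem 1, it suffices to consider sequences $J$ with $\|J\|\le3\sigma$ and $d_{\rm TV}(\mathsf P,\tilde{\mathsf P})\to1$.

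Change coordinates so that $\tilde{\mathsf P}=\mathcal N(0,I)$. The law $\mathsf P$ is a Lipschitz image of a standard Gaussian, so it satisfies a Poincaré inequality with bounded constant. Because $Y$ contains $\xi_S(2)$, its one-dimensional marginals have uniformly bounded densities.

Suppose that, along a subsequence, Gaussians $\mathsf G=\mathcal N(a,I+A)$ satisfy $\limsup d_{\rm TV}(\mathsf P,\mathsf G)<1$. Testing one-dimensional intervals shows that the eigenvalues of $I+A$ stay bounded away from zero and infinity, and then that $|a|$ stays bounded. The statistic $Y^\top AY$ consequently has variance $O(|A|^2)$ under both $\mathsf P$ and $\mathsf G$. Its two means differ by $|A|^2+a^\top Aa$. Chebyshev's inequality therefore forces $|A|=O(1)$.

The relative entropy of $\mathsf G$ with respect to $\tilde{\mathsf P}$ is then bounded. Events of vanishing $\tilde{\mathsf P}$-probability thus have vanishing $\mathsf G$-probability. Since $d_{\rm TV}(\mathsf P,\tilde{\mathsf P})\to1$, this gives $d_{\rm TV}(\mathsf P,\mathsf G)\to1$, a contradiction.

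It follows that the Hellinger affinity $\int\sqrt{d\mathsf P\,d\mathsf G}$ tends to zero uniformly over Gaussians $\mathsf G$. Conditioning on $y_S(1)$ bounds the affinity between $P_J$ and any $P^*\in\mathcal C$ by this supremum. One minus the total variation distance is at most the affinity, which proves the theorem. ∎
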